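# How Many Design Points Does Ranking and Contextual Selection Need When the Means Are Linear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and contextual selection stores the winner of a ranking-and-selection experiment at each of $m$ design points and assigns a new covariate the winner at its nearest neighbor. We ask how large $m$ must be to guarantee an expected probability of good selection of $1-\alpha$. The means are linear in $q$ covariates with unknown, unbounded coefficients. The covariate distribution is known but arbitrary, the design is chosen before simulating, and each stored winner is good with probability at least $1-\alpha/2$. For fixed $q$ and a fixed number of decisions, the worst-case answer has exact order

$$\alpha^{-(2^q-1)}\qquad\text{as }\alpha\to0 .$$

The upper bound uses a randomized design, one neighbor, and Euclidean distance after rescaling each covariate. The lower bound holds already for two decisions, for every Mahalanobis distance, and for every way of combining the winners at a fixed number of nearest neighbors.

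**Keywords:** simulation • ranking and selection • experiment design • nearest neighbor classification

## 1. Introduction

A simulation that is too slow to run when a decision is needed can still support that decision if it is run in advance at well-chosen values of the covariate. One approach fits a metamodel to each decision's mean performance. When the means are linear in $q$ covariates, the outputs are normal, and the covariate distribution is known, Shen et al. (2021) obtain an expected probability of good selection (EPGS) guarantee in this way. They need only $q+1$ design points and no bound on the coefficients.

Ranking and contextual selection (R&CS), introduced by Keslin et al. (2025), takes a different approach. It solves a ranking-and-selection (R&S) problem at each design point, keeps the winners, and applies a nearest neighbor (NN) classifier. Their Theorem 1 gives a good selection guarantee for sufficiently dense designs, and they conclude that classification can match a correctly specified linear metamodel. However, their design requires a compact covariate space and a known Lipschitz constant, and its size grows without bound with the slopes.

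This suggests a question that appears not to have been considered. *If we know only that the means are linear and what the covariate distribution is, can R&CS deliver the EPGS guarantee, and with how many design points?*

Our first contribution is to show that it can, provided the user may choose the units of the covariates. For fixed numbers of covariates and decisions, $O(\alpha^{-(2^q-1)})$ points suffice, whatever the slopes and whatever the distribution.

A grid suggests that the exponent ought to be $q$. Our second contribution is to show that $2^q-1$ is correct in the worst case. For designs chosen before simulating, the exponent cannot be lowered by randomization, by any linear preprocessing of the covariates, or by consulting any fixed number of neighbors. For the dimensions $q=2,4,8$ in the experiments of Keslin et al., it equals $3$, $15$, and $255$.

The lower bound does not come from a complicated optimal policy. It holds with two decisions, when the optimal policy is a half-space that two well-placed design points would reproduce. The cost arises because one design must serve every half-space while each online decision uses only nearby winners.

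Section 2 gives notation and reviews earlier work. Section 3 describes the design procedure, Section 4 establishes the two bounds, and Section 5 discusses their scope. The longer proofs are in the appended Electronic Companion.

## 2. Background

There are $p\ge2$ decisions and a covariate $X\sim\mathcal F$ in $\mathbb R^q$. Decision $j$ has mean $\mu_j(x)$. Given $\delta>0$, it is *good* at $x$ if $\max_i\mu_i(x)-\mu_j(x)\le\delta$. The R&S procedure returns a decision $R(s)$ at each point $s$ of a design $\mathcal D\subset\mathbb R^q$.

Neighbors are determined by a Mahalanobis distance, $\|x-s\|_Q^2=(x-s)^\top Q(x-s)$ with $Q$ positive definite, and ties go to the smallest index. This is Euclidean distance after an invertible linear transformation; a diagonal $Q$ is a change of units. Throughout,

$$\kappa=2^q-1 .$$

The default version of R&CS samples the design from $\mathcal F$ and takes $Q=I$. A familiar example shows that no design size then works for all $\mathcal F$. Let $\mathcal F$ be uniform on $[0,1]\times\{-\eta,\eta\}$, with $\mu_1=0$ and $\mu_2(x)=2\delta x_2/\eta$. For fixed $m$, the probability that the NN lies on the wrong segment tends to $1/2$ as $\eta\to0$.

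Two lines of work in geometry are closest to our question. The first asks how many points an NN classifier needs to reproduce a *known* partition (Heath and Kasif 1993, Salzberg et al. 1995). Bishop (2016) shows that $O(n^{2.5})$ points suffice for a planar subdivision with $n$ vertices, and Anthony (2026) studies NN representations of Boolean functions. In our problem the partition is unknown when the points are placed.

The second line constructs one partition that every hyperplane cuts only slightly (Chazelle and Welzl 1989, Matoušek 1992). A finite population can be divided into $O(\alpha^{-q})$ groups so that the groups cut by any hyperplane contain at most a fraction $\alpha$ of it. These groups need not be NN cells. Work on balanced NN partitions, such as Conroy et al. (2026), concerns the sizes of the cells. We know of no earlier determination of how many NN cells are needed to control cutting by all hyperplanes.

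Several of our tools are classical. The upper bound uses the cylindrical decomposition of Collins (1975) and Dobkin and Lipton (1976), a sampling argument in the style of Clarkson and Shor (1989), and a finite test set as in Matoušek (1992). The lower bound uses the tendency of very unequal quadratic costs to produce triangular maps, which is known in optimal transport (Carlier et al. 2010). It also doubles the required precision at each coordinate, as do lower bounds for quantifier elimination (Davenport and Heintz 1988, Weispfenning 1988).

Under the assumptions of Section 4.1, with $p$, $q$, and $k$ fixed and R&S error at most $\alpha/2$, we prove the following.

i. Every $\mathcal F$ has a randomized design of size $O(\alpha^{-\kappa})$ with the EPGS guarantee.

ii. A nonrandom design achieves this at the cost of a factor $\log^\kappa(1/\alpha)$.

iii. For each small $\alpha$, some $\mathcal F$ requires $\Omega(\alpha^{-\kappa})$ points, even if $k$ neighbors are consulted.

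## 3. The Design Procedure

The procedure uses the following decomposition. Let $\Psi$ be a set of at most $N$ affine functions on $\mathbb R^q$, and put $\Psi_q=\Psi$. Each member of $\Psi_j$ is a function of $y_1,\dots,y_j$. If it involves $y_j$, it vanishes on a graph $y_j=f(y_1,\dots,y_{j-1})$, and we call $f$ its *root*. Let $\Psi_{j-1}$ consist of the members of $\Psi_j$ that do not involve $y_j$, together with all differences of two distinct roots. Then

$$|\Psi_j|\le N^{2^{q-j}}. \tag{1}$$

A *$j$-cell* is a nonempty subset of $\mathbb R^j$ obtained by prescribing the sign ($+$, $0$, or $-$) of every member of $\Psi_1,\dots,\Psi_j$. It is convex and relatively open. Over a $(j-1)$-cell, the distinct restrictions of the roots from $\Psi_j$ are strictly ordered. The $j$-cells above it are the graphs of these roots and the open bands between and beyond them.

Write $C_\Psi(x)$ for the $q$-cell containing $x$. Enlarging $\Psi$ can only shrink this cell. An affine function *cuts* a cell if its sign is not constant there.

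> **Figure 1.** R&CS for linear means
>
> *Off-line*
> 1. Approximate $\mathcal F$ by a distribution on a finite set $Z$.
> 2. Draw a set $\Psi$ of at most $N$ hyperplanes spanned by $Z$, using the distribution supplied by the proof of Theorem 1.
> 3. Use Lemma 2 to choose units and design points so that the NN of each $x\in Z$ lies in $C_\Psi(x)$.
> 4. Run the R&S procedure at each design point.
>
> *Online*
>
> Return the winner stored at the NN of the observed covariate.

The procedure raises three questions.

- Why should hyperplanes unrelated to the means suffice? Lemma 1 answers this with a leave-one-out argument applied to hyperplanes.
- Can an NN classifier follow the slanted walls of the cells? Lemma 2 shows that it can if the weights of the coordinates decrease quickly enough.
- Is the repeated squaring in (1) avoidable? Theorem 2 shows that the resulting exponent is necessary.

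## 4. Supporting Theory

### 4.1. Schemes and Their Guarantees

**Assumption 1 (Linear Means).** *Each $\mu_j$ is an affine function on $\mathbb R^q$. Its coefficients are unknown and unrestricted.*

**Assumption 2 (Good Selection).** *Given the design, $R(s)$ is good at $s$ with probability at least $1-\alpha_R$ for each design point $s$. The future covariate $X$ is independent of the off-line experiment.*

Error-free R&S is the case $\alpha_R=0$. We do not need independence across design points.

A *$k$-local scheme of size $m$* consists of a design with at most $m$ points, a positive definite matrix $Q$, and a measurable decision rule. The rule maps $x$ and the winners at its $k$ nearest design points to a decision. The three components may be jointly random, independently of the simulation. They may depend on $\mathcal F$, $\alpha$, and $\delta$, but not on the means. The rule may use the locations of all design points, so majority votes and distance-weighted votes are special cases.

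A scheme is *valid for $\mathcal F$* if, for all means satisfying Assumption 1,

$$\Pr\{\text{the returned decision is good at }X\}\ge1-\alpha. \tag{2}$$

In the terminology of Keslin et al. (2025), this is a predesign guarantee. For a nonrandom scheme it is also a postdesign guarantee.

### 4.2. A Finite Design for Every Covariate Distribution

We first show that a new hyperplane rarely cuts the cell of $x$, and then that the cells can be implemented by nearest neighbors.

**Lemma 1.** *Let $\phi_1,\dots,\phi_{N+1}$ be i.i.d. from a distribution on a finite set of affine functions. For every $x$, the probability that $\phi_{N+1}$ cuts $C_{\{\phi_1,\dots,\phi_N\}}(x)$ is at most $2\kappa/(N+1)$.*

**Proof.** Let $C$ be the cell of $x$ for all $N+1$ functions. At each level it is a graph or a band, so it is described by at most two sign conditions from each $\Psi_j$. Each member of $\Psi_j$ is generated by at most $2^{q-j}$ of the original functions. Hence some index set $I$ with $|I|\le2\sum_j2^{q-j}=2\kappa$ already generates the cell $C$.

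If $i\notin I$, removing $\phi_i$ leaves the cell equal to $C$, on which $\phi_i$ has constant sign. Thus at most $2\kappa$ of the functions cut their leave-one-out cells. Exchangeability completes the proof. □

**Lemma 2.** *Let $|\Psi|\le N$ and let $Z\subset\mathbb R^q$ be finite. There are a diagonal $Q$ and a design of at most $3^qN^\kappa$ points such that, for each $x\in Z$, every design point nearest to $x$ lies in $C_\Psi(x)$.*

The proof is in Section EC.1.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\alpha\le1/2$ and $\alpha_R\le\alpha/2$. Every distribution $\mathcal F$ on $\mathbb R^q$ has a valid randomized NN scheme with diagonal $Q$ and size at most*

$$3^q\left\lceil\frac{4\kappa(q+1)p^2}{\alpha}\right\rceil^{\kappa}.$$

*It also has a valid nonrandom NN scheme with diagonal $Q$ and size at most $C(p,q)\,[\alpha^{-1}\log(1/\alpha)]^\kappa$.*

**Proof.** Write $s(x)$ for the NN of $x$. For an affine function $\psi$, define

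$$\operatorname{sep}(\psi)=\mathcal F\{x:\psi(x)>0\ge\psi(s(x))\}.$$

If decision $j$ is good at $s(x)$ but not at $x$, then $\psi=\mu_i-\mu_j-\delta$ satisfies $\psi(x)>0\ge\psi(s(x))$ for some $i$. The probability of a bad decision is therefore at most

$$\alpha_R+p^2\sup_\psi\mathrm E[\operatorname{sep}(\psi)]. \tag{3}$$

*Finite support.* Suppose $\mathcal F$ is carried by a finite set $Z$, enlarged if necessary to span $\mathbb R^q$ affinely. Let $\mathcal H$ be the set of affine functions with unit coefficient vector that vanish at $q$ affinely independent points of $Z$. Then $|\mathcal H|\le2|Z|^q$. For $\Psi\subset\mathcal H$ and $\phi\in\mathcal H$, put

$$\ell(\Psi,\phi)=\mathcal F\{x:\phi\text{ cuts }C_\Psi(x)\}.$$

By Lemma 1, against any distribution of $\phi$ there is a $\Psi$ with $|\Psi|\le N$ and expected loss at most $2\kappa/(N+1)$. The minimax theorem for finite games gives a single random $\Psi$, with $|\Psi|\le N$, such that

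$$\mathrm E[\ell(\Psi,\phi)]\le\frac{2\kappa}{N+1}\qquad\text{for all }\phi\in\mathcal H. \tag{4}$$

Implement each realization of $\Psi$ by Lemma 2.

Now fix any affine $\psi$. Consider the affine functions that are nonnegative on $Z\cap\{\psi>0\}$ and nonpositive on the rest of $Z$. They form a pointed polyhedral cone that contains $\psi$ and whose extreme rays are generated by members of $\mathcal H$. By Carathéodory's theorem, $\psi$ is a nonnegative combination of at most $q+1$ of these generators. If $x\in Z$, $\psi(x)>0$, and none of them cuts $C_\Psi(x)$, then $\psi>0$ throughout that cell. Hence

$$\mathrm E[\operatorname{sep}(\psi)]\le\frac{2\kappa(q+1)}{N+1}. \tag{5}$$

*General distributions.* We use the following consequence of Vapnik and Chervonenkis (1971). For a class of sets of VC dimension $V$, any distribution can be approximated within $\varepsilon$, uniformly over the class, by a distribution on a number of points polynomial in $V$ and $1/\varepsilon$.

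Let $M=3^qN^{2\kappa}$. For designs with at most $M$ points, the sets that define $\operatorname{sep}(\psi)$ are given by one Boolean formula in at most $M^2+1$ half-spaces. As the design, $Q$, and $\psi$ vary, they form a class of VC dimension polynomial in $M$. Approximate $\mathcal F$ within $N^{-2}$ on this class and apply (5) to the approximation. Under $\mathcal F$ we obtain $\mathrm E[\operatorname{sep}(\psi)]\le2\kappa(q+1)/N$. The first assertion follows from (3).

*Nonrandom designs.* For this approximation, $|\mathcal H|$ is polynomial in $N$ when $q$ is fixed. Choose $r=O(\log N)$ with $2^r>|\mathcal H|$, and let $\Psi'$ be the union of $r$ independent copies of $\Psi$. The loss $\ell$ decreases as its first argument grows. By (4) and Markov's inequality,

$$\Pr\{\ell(\Psi',\phi)>4\kappa/(N+1)\}\le2^{-r}.$$

Some realization therefore has loss at most $4\kappa/(N+1)$ for every $\phi\in\mathcal H$. Its design has at most $3^q(rN)^\kappa$ points, which is at most $M$ for large $N$. As before, it satisfies $\operatorname{sep}(\psi)\le4\kappa(q+1)/N$ under $\mathcal F$. Take $N$ to be a sufficiently large multiple of $1/\alpha$. □

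If simulation is possible only in a fixed closed polyhedron that carries $\mathcal F$, add its defining functions to $\Psi$ and discard the design points outside it. The order of the bound is unchanged.

### 4.3. A Matching Lower Bound

**Theorem 2.** *For all $q,k\ge1$ there are constants $c,\alpha_0>0$, depending only on $q$ and $k$, with the following property. Suppose Assumptions 1 and 2 hold with $p\ge2$ and $\alpha_R\le1/(2k)$. For each $\alpha\le\alpha_0$ there is a compactly supported distribution with a density for which every valid $k$-local scheme has size at least $c\,\alpha^{-\kappa}$.*

Together, the two theorems answer our question.

**Corollary 1.** *Fix $p\ge2$, $q$, and $k$, and suppose Assumptions 1 and 2 hold with $\alpha_R\le\alpha/2$. The smallest $m$ such that every distribution on $\mathbb R^q$ has a valid $k$-local scheme of size $m$ is $\Theta(\alpha^{-(2^q-1)})$ as $\alpha\to0$.*

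For intuition, take $q=2$ and $k=1$. A valid scheme can be tested against about $n=1/\alpha$ lines at once: a covariate on one of these lines must usually have its neighbor on the same line. If $\mathcal F$ puts mass at $n^2$ crossings, the design must contain most of those crossings.

Now compress the picture vertically. The first coordinate then decides which column of design points serves a covariate. There are $n^2$ columns, and each needs its own point on each of $n$ lines. This gives $n^3$ points.

In higher dimensions, each additional coordinate allows the precision of an earlier one to be squared. The proof must also handle the user's choice of $Q$, the extra neighbors, and design points far outside the support. It starts from the only consequence of validity that we need.

**Lemma 3.** *Suppose a $k$-local scheme is valid for $\mathcal F$ and $\alpha_R\le1/(2k)$. For every affine $\psi$ and $\rho>0$,*

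$$\Pr\{|\psi(X)|\le\rho/4,\text{ and }|\psi(s)|>\rho\text{ at all }k\text{ neighbors }s\text{ of }X\}\le4\alpha.$$

**Proof.** Consider the two problems with

$$\mu_1=0,\qquad\mu_2^\pm=\frac{8\delta}{\rho}\Big(\psi\pm\frac\rho2\Big),\qquad\mu_j=-2\delta\quad(j\ge3).$$

Condition on the scheme and $X$, and suppose the event occurs. Each neighbor has a unique good decision, and it is the same in both problems. At $X$ the unique good decisions differ. Given the correct winners, the rule must therefore err in one of the two problems. In that problem all $k$ winners are correct with probability at least $1-k\alpha_R\ge1/2$. The two error probabilities sum to at most $2\alpha$, which proves the bound. □

#### 4.3.1. The Covariate Distribution.

Fix an integer $n$, and put

$$n_j=n^{2^{q-j}},\qquad G=\prod_{j=1}^q\{0,\dots,n_j-1\}.$$

Thus $n_j=n_{j+1}^2$ and $|G|=n^\kappa$.

A *node of level $j$* is a pair $(\lambda,z)$, where $z$ is a prefix of length $j$ of a point of $G$ and $\lambda$ is a linear form in $y_1,\dots,y_j$. Its *value* $\lambda(z)$ is a nonnegative integer. If $j<q$, divide with remainder to write $\lambda(z)=n_{j+1}u+v$, where $0\le v<n_{j+1}$. The node has the $k+1$ children

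$$\Big(\frac{\lambda-y_{j+1}}{n_{j+1}}+c\,y_{j+1},\ (z,v)\Big),\qquad c=0,1,\dots,k. \tag{6}$$

Their values are $u+cv$. Any two of them determine the parent's value; this redundancy is what defeats $k$ neighbors.

For $g\in G$ and $j=1,\dots,q$, the *$j$th tree of $g$* is generated by the node $(y_j,(g_1,\dots,g_j))$. Its leaves are its nodes of level $q$. List the leaves of all $q$ trees as $(\lambda_l,z_l(g))$, $l=1,\dots,W$, where $W=\sum_j(k+1)^{q-j}$. The forms $\lambda_l$ do not depend on $g$, and $z_l(g)\in G$. We use two further properties.

**(A)** *Every leaf value lies in $\{0,\dots,kqn-1\}$.* Indeed, if a value at level $i$ is below $bn_i$, then the children's values are below $(b+k)n_{i+1}$.

**(B)** *A given leaf of the $j$th tree takes a given value for at most $n_j/n$ choices of $g_j$.* Indeed, the leaf value depends only on $g_j$. A child's value and the remainder $v$ determine the parent's value, and $n_{j+1}\cdots n_q=n_j/n$.

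Set $\rho_1=1/4$, $\rho_{j+1}=\rho_j/(5kn_{j+1})$, and $\rho=\rho_q$. Let $\xi$ be uniform on a cube about the origin so small that $|\lambda_l(\xi)|\le\rho/4$ for all $l$.

To defeat every $Q$, we use several rotated copies of this construction. Choose orthogonal matrices $P_1,\dots,P_T$ such that, for every orthogonal $O$, all leading principal minors of $O^\top P_t$ are nonzero for some $t$. This is an open condition on $O$ and it holds when $P_t=O$. Compactness of the orthogonal group therefore supplies such a list, with $T$ depending only on $q$.

For $\eta>0$, put $D_\eta=\operatorname{diag}(1,\eta,\dots,\eta^{q-1})$ and $A_t=P_tD_\eta$. Let $\mathcal F_\eta$ be the distribution of

$$X=A_t\,(z_l(g)+\xi),$$

where $t$, $l$, $g$, and $\xi$ are independent and uniform. It has compact support and a density.

Say that leaf $l$ of $g$ is *answered in copy $t$* if one of the $k$ neighbors of $A_t(z_l(g)+\xi)$, written as $A_ts$, satisfies

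$$|\lambda_l(s)-\lambda_l(z_l(g))|\le\rho.$$

Call $g$ *complete in copy $t$* if all its leaves are answered there.

Apply Lemma 3 with $\psi(x)=\lambda_l(A_t^{-1}x)-b$ for each value $b$ permitted by (A). The pair $(t,l)$ has probability $1/(TW)$. So, under a valid scheme, a given leaf is unanswered in a given copy with probability at most $4\alpha TWkqn$. We choose

$$n=\left\lfloor\frac1{16\,kq\,T^2W^2\alpha}\right\rfloor, \tag{7}$$

and take $\alpha_0$ small enough that $n\ge16k^2q^2W$. Summing over $t$ and $l$ shows that every valid scheme for $\mathcal F_\eta$ has a realization with

$$\sum_{t=1}^T\Pr_{g,\xi}\{g\text{ is not complete in copy }t\}\le\frac14. \tag{8}$$

#### 4.3.2. The Limiting Order of the Neighbors.

Suppose that, along a sequence $\eta\to0$, each $\mathcal F_\eta$ has a valid scheme of the same size $m$. The quantities $n$ and $\rho$ and the law of $\xi$ stay fixed. For each $\eta$ take a realization satisfying (8).

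Write its matrix as $Q_\eta=O_\eta\Lambda_\eta^2O_\eta^\top$, where $O_\eta$ is orthogonal and $\Lambda_\eta$ is diagonal with positive, nonincreasing entries. Pass to a subsequence with $O_\eta\to O$, and fix $t$ such that $O^\top P_t$ has nonzero leading principal minors. From now on we use the coordinates $y=A_t^{-1}x$, in which the distance has matrix $\widetilde Q_\eta=A_t^\top Q_\eta A_t$.

Along a further subsequence the number of design points is constant. Each index then gives a sequence of points, which we call a *site*. We may also arrange the following.

- For each site $s$, leaf $l$, and value $b$ in (A), the truth of $|\lambda_l(s)-b|\le\rho$ does not depend on $\eta$.
- For each site, $(1,s)/\|(1,s)\|$ converges to a unit vector $\sigma=(\sigma_0,\dots,\sigma_q)$.
- Two sites either always coincide or never do. If they never do, the affine function $\|y-s'\|^2_{\widetilde Q_\eta}-\|y-s\|^2_{\widetilde Q_\eta}$, divided by the norm of its coefficient vector, converges to a nonzero affine function $h_{s,s'}$. If they coincide, let $h_{s,s'}=\pm1$ according to the tie-breaking rule.

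The *type* of a site is the smallest $i$ with $\sigma_i\ne0$. A site of type $0$ converges to a point $\bar s\in\mathbb R^q$, and the others escape to infinity. Write $\sigma_{0:j}=(\sigma_0,\dots,\sigma_j)$.

**Lemma 4.** *Let $s$ and $s'$ be sites with limits $\sigma$ and $\sigma'$.*

*(a) If $\sigma_{0:j}$ and $\sigma'_{0:j}$ are nonzero and are not positive multiples of each other, then $h_{s,s'}$ depends only on $y_1,\dots,y_j$.*

*(b) If $s$ has type $0$ and $s'$ has type $j\ge1$, then $h_{s,s'}$ depends only on $y_1,\dots,y_{j-1}$.*

The proof is in Section EC.2.

For almost every $\xi$, none of the numbers $h_{s,s'}(g+\xi)$ with $g\in G$ is zero. The order of the sites by distance from $g+\xi$ is then eventually constant. In this order, $s$ *precedes* $s'$ at $g$ exactly when $h_{s,s'}(g+\xi)>0$. By (8) and bounded convergence, we can fix one such $\xi$ for which at least half of the points of $G$ are complete in the limit.

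For a prefix $z$, let $\mathcal N(z)$ be the set of sites that are among the first $k$ at some $g\in G$ extending $z$. Say that a site *confirms* a node $(\lambda,z)$ of level $j$ if

$$\sigma_{0:j}\ne0\qquad\text{and}\qquad|\lambda(\sigma_1,\dots,\sigma_j)-\lambda(z)\sigma_0|\le\rho_j\sigma_0. \tag{9}$$

**Lemma 5.** *If $g$ is complete, every node in its trees is confirmed by a site that answers a leaf at or below that node.*

**Proof.** For a leaf, divide the inequality that defines an answer by $\|(1,s)\|$ and take the limit.

Now suppose the assertion holds for the children (6) of a node of level $j$. The corresponding $k+1$ sites belong to $\mathcal N((z,v))$. Suppose their vectors $\sigma_{0:j+1}$ lay on $k+1$ distinct rays. By Lemma 4(a), these sites would have the same relative order at every extension of $(z,v)$. The last of them would never be among the first $k$, a contradiction.

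Two of the vectors therefore lie on one ray, so a single site confirms two children. For that site, let

$$e_v=\sigma_{j+1}-v\sigma_0,\qquad e_u=\frac{\lambda(\sigma_1,\dots,\sigma_j)-\sigma_{j+1}}{n_{j+1}}-u\sigma_0.$$

We have $|e_u+ce_v|\le\rho_{j+1}\sigma_0$ for two values of $c\in\{0,\dots,k\}$. Hence $|e_v|\le2\rho_{j+1}\sigma_0$ and $|e_u|\le(2k+1)\rho_{j+1}\sigma_0$. It follows that

$$|n_{j+1}e_u+e_v|\le5kn_{j+1}\rho_{j+1}\sigma_0=\rho_j\sigma_0,$$

which is the inequality in (9). Finally, $\sigma_{0:j}=0$ would give $\sigma_{j+1}=e_v=0$, contrary to $\sigma_{0:j+1}\ne0$. □

#### 4.3.3. Counting the Design Points.

Lemma 5 provides a site for each coordinate of a complete $g$. These sites may differ, and some may escape to infinity. The next lemma shows that the counts for the separate coordinates nevertheless multiply.

**Lemma 6.** *There are at least $(32kq)^{-q}n^\kappa$ sites of type $0$.*

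The proof is in Section EC.3.

**Proof of Theorem 2.** Let $m$ be the largest integer strictly below $(32kq)^{-q}n^\kappa$. If $\mathcal F_\eta$ had a valid scheme of size $m$ for every $\eta$, Section 4.3.2 would produce at most $m$ sites, contradicting Lemma 6. So some $\mathcal F_\eta$ requires at least $(32kq)^{-q}n^\kappa$ design points. By (7), this is at least $c\,\alpha^{-\kappa}$. □

## 5. Discussion

Under linear means, R&CS can provide the EPGS guarantee without knowing a Lipschitz constant. The worst-case number of R&S problems it must solve is polynomial in $1/\alpha$, but the degree of the polynomial is exponential in the number of covariates.

The cost comes from keeping only winners and using them only locally. If estimated means are kept, the procedure of Shen et al. (2021) uses $q+1$ design points. If only winners are kept but all of them may be consulted, then for two decisions and error-free R&S, the prediction rule of Haussler et al. (1994) has error at most $(q+1)/(m+1)$ on a sampled design. Theorem 2 shows that no fixed number of Mahalanobis neighbors reduces the exponent at all.

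The lower bound is a worst-case statement for fixed $q$ and $k$ as $\alpha\to0$. Its distributions are mixtures of extremely thin pieces with different orientations. For the uniform distribution on a cube, a grid of $O(\alpha^{-q})$ points suffices. The result therefore does not predict poor performance in a particular application. It shows that a better general guarantee for these schemes needs assumptions beyond linearity.

We have not treated sequential designs, which can move points toward the estimated decision boundaries, and we have not determined the optimal dependence on $p$. The upper bound requires a change of units; for unscaled Euclidean distance we prove only the lower bound. Finally, the designs of Theorem 1 are not i.i.d. samples, so the leave-one-out assessment theorem of Keslin et al. (2025) does not apply to them.

## Electronic Companion

### EC.1. Proof of Lemma 2

We construct the design and the weights one coordinate at a time, starting from the single point of $\mathbb R^0$. Suppose a design in $\mathbb R^{j-1}$ and a diagonal inner product $\langle\cdot,\cdot\rangle$ have the required property for the projection of $Z$. We give coordinate $j$ a small weight $\varepsilon$ and replace each design point $s'$ by a stack of points in $\mathbb R^j$.

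Let $C$ be the $(j-1)$-cell of $s'$, and let $f_1<\dots<f_r$ be the distinct roots over $C$. If $r=0$, the stack is the single point $(s',0)$. Otherwise, let $Z_C$ be the set of projected points $x=(x',x_j)$ of $Z$ with $x'\in C$. List the functions

$$f_1-\zeta,\ f_1,\ f_1+\zeta,\ \dots,\ f_r-\zeta,\ f_r,\ f_r+\zeta$$

as $b_1,\dots,b_{3r}$. Choose $\zeta>0$ so small that this list is strictly increasing at $s'$ and at $x'$ for every $x\in Z_C$. Also take $\zeta$ smaller than every nonzero $|x_j-f_i(x')|$ with $x\in Z_C$.

Put $a_l=b_l(s')$ and $\bar b_l=(b_l+b_{l+1})/2$. Set $\tau_1=0$, and choose vectors $\tau_l$ parallel to the affine hull of $C$ such that

$$\langle\tau_{l+1}-\tau_l,\ y'-s'\rangle=-(a_{l+1}-a_l)\big(\bar b_l(y')-\bar b_l(s')\big)\qquad\text{for all }y'\in C.$$

This is possible because the right side is linear in $y'-s'$. The stack consists of the points

$$s_l=\big(s'+\varepsilon\tau_l,\ b_l(s'+\varepsilon\tau_l)\big),\qquad l=1,\dots,3r.$$

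Since $C$ is relatively open, $s'+\varepsilon\tau_l\in C$ for small $\varepsilon$. The point $s_l$ then lies on the graph of $f_i$ if $b_l=f_i$, and in the band just above or below that graph if $b_l=f_i\pm\zeta$.

The squared distance from $x\in Z_C$ to $s_l$ is

$$\|x'-s'\|^2+\varepsilon\varphi_l(x)+O(\varepsilon^2),\qquad\varphi_l(x)=(x_j-a_l)^2-2\langle\tau_l,x'-s'\rangle.$$

The choice of the $\tau_l$ gives

$$\varphi_l(x)-\varphi_{l+1}(x)=2(a_{l+1}-a_l)\big(x_j-\bar b_l(x')\big).$$

Because $\bar b_l(x')$ increases with $l$, the minimizers of $\varphi_l(x)$ are exactly the minimizers of $|x_j-b_l(x')|$. By the choice of $\zeta$, each such $l$ puts $s_l$ on the same graph or in the same band as $x$.

Only finitely many points are involved. For small $\varepsilon$, every design point nearest to a projected point $x$ therefore belongs to the stack of some $s'$ nearest to $x'$, and it minimizes $\varphi_l(x)$ within that stack. By induction, $s'$ and $x'$ share a $(j-1)$-cell. Hence the design point and $x$ share a $j$-cell.

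By (1), step $j$ multiplies the design size by at most $3N^{2^{q-j}}$. The product over $j$ is $3^qN^\kappa$. □

### EC.2. Proof of Lemma 4

Unsubscripted norms are Euclidean. For a vector $w$, let $w_{\le j}$ and $w_{>j}$ denote its first $j$ and last $q-j$ coordinates. We first show that, for any sequence of nonzero vectors $w=w_\eta$,

$$\liminf\frac{\|w_{\le j}\|}{\|w\|}>0\quad\Longrightarrow\quad\frac{\|(\widetilde Q_\eta w)_{>j}\|}{\|\widetilde Q_\eta w\|}\to0. \tag{10}$$

We may assume $j<q$. For small $\eta$, factor $O_\eta^\top P_t=LU$ with $L$ lower triangular and $U$ unit upper triangular. The leading principal minors have nonzero limits, so both factors converge to invertible matrices. Then

$$\Lambda_\eta O_\eta^\top P_tD_\eta=KEV,\qquad K=\Lambda_\eta L\Lambda_\eta^{-1},\quad E=\Lambda_\eta D_\eta,\quad V=D_\eta^{-1}UD_\eta.$$

The matrices $L$ and $L^{-1}$ are lower triangular and the entries of $\Lambda_\eta$ are nonincreasing, so $K$ and $K^{-1}$ are bounded. The matrix $E$ is diagonal with entries satisfying $e_{i+1}\le\eta e_i$. Also $V\to I$.

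Put $y=Vw$ and $v=EK^\top KEy$, so that $\widetilde Q_\eta w=V^\top v$. With positive constants independent of $\eta$,

$$\|v_{>j}\|\le C_1e_{j+1}\|Ey\|,$$

while

$$\|v\|\,\|y\|\ge v^\top y=\|KEy\|^2\ge C_2\,e_j\|y_{\le j}\|\,\|Ey\|.$$

Thus $\|v_{>j}\|/\|v\|\le(C_1/C_2)\,\eta\,\|y\|/\|y_{\le j}\|$. Since $V\to I$, this proves (10).

The difference of the squared distances to $s'$ and $s$ has gradient $2\widetilde Q_\eta(s-s')$. So if $w=s-s'$ satisfies the hypothesis of (10), then $h_{s,s'}$ depends only on $y_1,\dots,y_j$.

(a) Let $r=\|(1,s)\|$ and $r'=\|(1,s')\|$. Every limit point of $(0,w_{\le j})/(r+r')$ has the form $\beta\sigma_{0:j}-(1-\beta)\sigma'_{0:j}$ with $\beta\in[0,1]$. By hypothesis, none of these vectors is zero. Since $\|w\|\le r+r'$, (10) applies.

(b) Write $\sigma'=(0,\omega)$, where $\omega_1=\dots=\omega_{j-1}=0$ and $\omega_j\ne0$. Since $s$ is bounded, $w/\|w\|\to-\omega$. By (10), the gradient $d$ of $h_{s,s'}$ satisfies $d_{>j}=0$.

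For each $\eta$, the difference of squared distances vanishes at the midpoint $(s+s')/2$, which tends to infinity in direction $\omega$. Dividing by the norm of the midpoint and taking limits gives $d^\top\omega=0$. This reads $d_j\omega_j=0$, so $d_j=0$ as well. □

### EC.3. Proof of Lemma 6

*Step 1: prefixes with many continuations.* Start with the complete points of $G$. For $j=q,q-1,\dots,1$ in turn, delete every point whose prefix of length $j-1$ has fewer than $n_j/(4q)$ surviving values of the next coordinate. Each round deletes at most $|G|/(4q)$ points, so at least $|G|/4$ remain.

A later round deletes either all or none of the surviving extensions of a prefix treated earlier. Hence every surviving prefix $z$ of length $j-1$ has at least $n_j/(4q)$ surviving continuations $(z,a)$.

*Step 2: sites that escape to infinity.* Let $\mathcal N_i(z)$ be the set of sites of type $i$ in $\mathcal N(z)$. Call a surviving prefix $z$ of length $j-1$ *regular* if $|\mathcal N_i(z)|\le k^2$ for $1\le i\le j-1$. The empty prefix is regular. We prove the following statement for each regular $z$ of length $j-1<q$.

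> There is a set $S(z)$ of at least $n_j/(8q)$ values $a$ such that $(z,a)$ is regular and $\mathcal N_0((z,a))$ contains a site $w^a$ with $|\bar w^a_j-a|\le1/4$.

At most $qk^2$ sites of types $1,\dots,j-1$ belong to $\mathcal N(z)$. For a given leaf of the $j$th tree, each of them is within $\rho\le1/4$ of at most one leaf value. By (B), these sites answer a leaf of the tree generated by $(y_j,(z,a))$ for at most

$$qk^2W\,\frac{n_j}{n}\le\frac{n_j}{8q}$$

values of $a$. Remove these values from the surviving continuations, and let $S(z)$ be what remains. Then $|S(z)|\ge n_j/(8q)\ge2k$.

For $a\in S(z)$, Lemma 5 gives a site $w^a\in\mathcal N((z,a))$ that answers a leaf of this tree and satisfies

$$\sigma_{0:j}\ne0,\qquad|\sigma_j-a\sigma_0|\le\sigma_0/4.$$

If $\sigma_0=0$, then $\sigma_j=0$, so the site has one of the excluded types $1,\dots,j-1$. Hence it has type $0$ and $|\bar w^a_j-a|\le1/4$. In particular, the sites $w^a$ are distinct.

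It remains to check regularity. Fix $k$ of the sites $w^a$. By Lemma 4(b), the order between any of them and a site of type $j$ is the same at every extension of $z$. A site in $\mathcal N_j(z)$ must therefore precede at least one of the $k$ fixed sites. Each fixed site belongs to $\mathcal N(z)$, so it is preceded by at most $k-1$ sites of type $j$. Thus $|\mathcal N_j(z)|\le k^2$. Since $\mathcal N((z,a))\subset\mathcal N(z)$, every $(z,a)$ with $a\in S(z)$ is regular.

*Step 3: different continuations share few sites.* Let $z$ be regular of length $j-1<q$, and put $\nu(z)=|\mathcal N_0(z)|$. Step 2 gives

$$\nu(z)\ge n_j/(8q)\ge2k. \tag{11}$$

Suppose $j<q$, and count the pairs $(s,a)$ with $a\in S(z)$ and $s\in\mathcal N_0((z,a))$. Each $s$ has at most one $a$ with $|\bar s_j-a|\le1/4$. For every other pair, $\bar s_j\ne\bar w^a_j$, so Lemma 4(a) shows that $h_{w^a,s}$ depends only on $y_1,\dots,y_j$. There are two cases.

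First, $s$ may precede $w^a$ at all extensions of $(z,a)$. Since $w^a\in\mathcal N((z,a))$, this happens for at most $k-1$ sites $s$ for each $a$.

Second, $w^a$ may precede $s$ at all extensions of $(z,a)$. The function $h_{w^a,s}$ is affine in $y_j$. So $w^a$ also precedes $s$ at all extensions of $(z,a')$, either for every $a'\ge a$ or for every $a'\le a$. Suppose that, for a given $s$, there were $k$ values of $a$ of the first kind, and let $a^*$ be the largest. Then $k$ distinct sites would precede $s$ at every extension of $(z,a^*)$, contradicting $s\in\mathcal N((z,a^*))$. The second kind is symmetric. Thus this case accounts for at most $2(k-1)$ pairs for each $s$.

Adding the counts gives

$$\sum_{a\in S(z)}\nu((z,a))\le(2k-1)\,\nu(z)+(k-1)|S(z)|.$$

Each term on the left is at least $2k$ by (11). Therefore

$$\nu(z)\ge\frac1{4k}\sum_{a\in S(z)}\nu((z,a))\ge\frac{n_j}{32kq}\min_{a\in S(z)}\nu((z,a)).$$

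Start from (11) with $j=q$ and apply this inequality for $j=q-1,\dots,1$. The result is

$$\nu(\varnothing)\ge(32kq)^{-q}\prod_{j=1}^qn_j=(32kq)^{-q}n^\kappa.\qquad\square$$
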